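# Two-point online distributed optimization with smooth strongly pseudoconvex costs: dynamic regret √m(m+nB) per unit path length, up to logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract** We study online optimization over a compact convex set in $\mathbb R^m$ by $n$ agents on a $B$-strongly connected time-varying digraph. The costs are fixed in advance, their sum has a Lipschitz and strongly pseudomonotone gradient, and each agent observes $Q+1$ exact values of its own cost per round. For this problem, Yan, Li, Lu and Xu bounded the expected dynamic regret by $O(T^{3/4}\sqrt{(1+\Theta_T)\ln T})$, where $\Theta_T$ is the path length of the minimizers. We propose an algorithm with expected regret $O(\sqrt m\,(m/Q+nB)(1+\Theta_T)\ln T)$, for fixed gradient bound, diameter and condition number. It uses shared randomness and relayed messages, and does not need to know $T$ or $\Theta_T$. For $Q=1$, we prove that this bound is optimal up to logarithmic factors, in the worst case over sets and graphs, once $T/(1+\Theta_T)$ exceeds a polynomial in $m$, $n$ and $B$. Thus the dimension enters with exponent $3/2$, and the network delay is multiplied by $\sqrt m$. The results concern information and communication; we do not claim computational efficiency.

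**Keywords** Multi-agent system · Online distributed optimization · Pseudoconvex optimization · Gradient-free method · Minimax dynamic regret

## 1 Introduction

In online distributed optimization, a network of agents tracks the minimizer of a sum of private costs that change over time [2]. When the costs can be evaluated but not differentiated, gradients must be replaced by differences of function values. Dynamic regret bounds for such methods with convex costs are given in [3, 4].

Strongly pseudoconvex sums were studied in [5] with exact gradients. Yan et al. [1] treated the gradient-free case. With suitably small smoothing parameters, their main theorem gives expected dynamic regret $O(T^{3/4}\sqrt{(1+\Theta_T)\ln T})$, which is sublinear when $\Theta_T=o(\sqrt T/\ln T)$.

Better rates are known in related centralized problems. For convex costs, two function values per round give regret of order $\sqrt{T(1+\Theta_T)}$ [6–8]. The factor $T$ can be reduced when the gradients vary slowly or are predictable [6, 9, 10]. Bounds linear in $\Theta_T$ are known with exact gradients if the costs are smooth and strongly convex [11]. They are also known for smooth convex or quasar-convex costs whose gradients vanish at the minimizers [6, 12].

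The assumptions of [1] provide none of these advantages. A minimizer may lie on the boundary, and the gradient there may be large and change arbitrarily while the minimizer stays still. An isotropic estimator spreads this gradient over all directions, so its noise does not decrease near the minimizer.

Under the cost and connectivity assumptions of [1], we prove the following.

1. With $Q+1$ values per agent and round, all taken inside the constraint set, the expected regret is $O(\sqrt m\,(m/Q+nB)(1+\Theta_T)\ln T)$ (Theorem 1). The agents share a random seed and relay their measurements. If they can only average vectors in $\mathbb R^m$, and $T$ is known, then $nB$ is replaced by a logarithmic mixing time (Corollary 1).
2. For $m\ge7$ there are a set and a graph sequence on which every two-point algorithm pays at least a constant times $m^{3/2}/\ln m+\sqrt m\,(n-1)B$ per unit of path length (Theorem 2). This holds at all horizons beyond a polynomial threshold, even for quadratic costs with identity Hessian.

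To our knowledge, both results are new even for one agent with strongly convex costs. In particular, the factor $m$ familiar from smooth gradient-free optimization [13] cannot be attained in this problem.

The closest technical predecessor is Sellke's functional Steiner point of a work function, introduced for chasing convex bodies and functions [14]; see also [15]. We use a Gaussian version of that point, with the smoothing calculus of [16]. Sampling along eigenvectors of a Hessian comes from [17], and interleaving copies of an algorithm to absorb delay comes from [18]. The lower bound starts from the hypercube example of [19] and Assouad's method [20]. Our additions are a variance bound in terms of the current regret, and a constraint set whose normal directions hide the curvature of the costs from exact queries.

Section 2 states the problem and the algorithm. Section 3 presents the results and proves the upper bounds. Section 4 constructs the example behind the lower bound, and Section 5 concludes. The lemmas are proved in the Appendix.

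**Notations** The norm $\|\cdot\|$ is Euclidean, $a_+=\max\{a,0\}$, and $U[a,b]$ is the uniform distribution on $[a,b]$. The vector $\xi$ is standard Gaussian in $\mathbb R^m$, and $\phi$ is the standard normal density on $\mathbb R$. Total variation distance is denoted by TV.

## 2 Problem formulation

### 2.1 Basic graph theory

The agents $\mathcal V=\{1,\dots,n\}$ communicate over digraphs $\mathcal G(t)=(\mathcal V,\mathcal E(t))$. At the end of round $t$, agent $j$ can send a message to agent $i$ if $(j,i)\in\mathcal E(t)$.

**Assumption 1** For every integer $l\ge0$, the digraph with edge set $\bigcup_{t=lB}^{(l+1)B-1}\mathcal E(t)$ is strongly connected.

Suppose the agents forward what they have received. Each of these windows then informs at least one new agent, until all are informed. Any $nB$ consecutive rounds contain $n-1$ complete windows, so they suffice for a broadcast.

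Weights are needed only in Corollary 1. Let $W(t)$ be doubly stochastic matrices that are positive exactly on the diagonal and on the edges, with positive entries bounded away from zero. Then there are $D\ge1$ and $\rho\in(0,1)$ such that [21]

$$
\big|[W(t+l-1)\cdots W(t)]_{ij}-1/n\big|\le D\rho^{\,l}\qquad\text{for all }i,j,t,l. \tag{1}
$$

### 2.2 Online distributed optimization

In round $t$, the goal is to minimize $\psi^t=\sum_{i=1}^n\psi_i^t$ over $\Omega\subset\mathbb R^m$. Agent $i$ first fixes a decision $z_i(t)\in\Omega$. It then chooses at most $Q+1$ points and observes the exact values of the differentiable function $\psi_i^t$ there. The case $Q=1$ is called two-point feedback. The cost sequence does not depend on the agents' random choices.

**Assumption 2** The set $\Omega$ is convex and compact, with diameter $R>0$.

**Assumption 3** There is $\beta>0$ such that, for all $t$ and $x,y\in\Omega$, the inequality $\langle\nabla\psi^t(y),x-y\rangle\ge0$ implies $\langle\nabla\psi^t(x),x-y\rangle\ge\beta\|x-y\|^2$.

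**Assumption 4** On $\Omega$, every $\nabla\psi^t$ is $L$-Lipschitz and has norm at most $G$.

If the local gradients are bounded by $L_0$ and are $L_1$-Lipschitz, as in [1], one may take $G=nL_0$ and $L=nL_1$. Put $\kappa=1+L/\beta$ and let $z^*(t)$ minimize $\psi^t$ over $\Omega$. The dynamic regret and the path length are

$$
\mathcal R_i^d(T)=\sum_{t=0}^T\big[\psi^t(z_i(t))-\psi^t(z^*(t))\big],\qquad
\Theta_T=\sum_{t=0}^{T-1}\|z^*(t+1)-z^*(t)\|.
$$

**Lemma 1** *Under Assumptions 2–4, $\beta R\le2G$. For $x\in\Omega$, put $g=\nabla\psi^t(x)$, $p=\nabla\psi^t(z^*(t))$ and $\ell=\langle g,x-z^*(t)\rangle$. Then $\ell\ge\beta\|x-z^*(t)\|^2$, and*

$$
\psi^t(x)-\psi^t(z^*(t))\le\kappa\ell,\qquad
0\le\langle p,x-z^*(t)\rangle\le\kappa\ell,\qquad
R\|g-p\|^2\le2\kappa^2G\ell .
$$

*Proof* See the Appendix. □

### 2.3 Online distributed gradient-free algorithm

The agents know $\Omega$, $G$, $\kappa$, $n$, $B$ and their own labels, and they share a random seed. After restricting to the affine hull of $\Omega$ if necessary, we may assume that $\Omega$ contains a ball with center $z_c$ and radius $r_c>0$.

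For a continuous function $V$ on $\Omega$, define

$$
V^*(\theta)=\max_{z\in\Omega}\{\langle\theta,z\rangle-V(z)\},\qquad F_V(\theta)=\mathbb E\,V^*(\theta+\xi).
$$

The function $V^*$ is convex and Lipschitz. For almost every $\theta$, its gradient is the maximizer $Z(\theta)\in\Omega$. Hence $F_V$ is smooth and convex, and differentiating the Gaussian density gives

$$
x_V:=\nabla F_V(0)=\mathbb E\,Z(\xi)\in\Omega,\qquad
A_V:=\nabla^2F_V(0)=\mathbb E[Z(\xi)\xi^{\mathrm T}]\succeq0. \tag{2}
$$

Let $h=\lceil m/Q\rceil$ and $b=2h+nB$. Split $\{1,\dots,m\}$ into $h$ groups of size at most $Q$, and split time into epochs $I_k=\{kb,\dots,(k+1)b-1\}$. Given a nonincreasing sequence $\varepsilon_k\in(0,1/4]$, set

$$
s_k=\sqrt{2\ln(1/\varepsilon_k)},\quad
\Lambda_k=\sqrt m+s_k,\quad
\eta_k=\frac1{100\kappa^2Gs_k\min\{\sqrt m,s_k\}},\quad
\alpha_k=\frac{\varepsilon_k}{4\kappa\sqrt m}.
$$

**Algorithm 1** Start with $V_0=V_1=0$. For $k=0,1,\dots$, each agent $i$ does the following.

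1. Compute $x_k=x_{V_k}$ and an orthonormal eigenbasis $v_1,\dots,v_m$ of $A_k=A_{V_k}$, by a common measurable rule. Use the decision $z_i(t)=\bar x_k:=(1-\alpha_k)x_k+\alpha_kz_c$ for all $t\in I_k$.
2. Using the shared seed, assign the $h$ groups to distinct rounds of $I_k$ uniformly at random. Let $t_j$ be the round assigned to the group containing $j$. In that round, measure
$$
y_{ij}=\frac{\psi_i^{t_j}(\bar x_k+\alpha_kr_cv_j)-\psi_i^{t_j}(\bar x_k)}{\alpha_kr_c}.
$$
3. During $I_{k+1}$, broadcast $(y_{i1},\dots,y_{im})$ and relay the vectors of the other agents. At the end of that epoch, form $\hat g_k=\sum_j\big(\sum_ly_{lj}\big)v_j$ and
$$
V_{k+2}(z)=\min_{y\in\Omega}\big\{V_k(y)+\eta_k\langle\hat g_k,y\rangle+\Lambda_k\|z-y\|\big\}. \tag{3}
$$

All agents hold the same $V_k$, and all queries lie in $\Omega$. A message contains at most $n$ labeled vectors in $\mathbb R^m$. We assume that (2) and (3) are evaluated exactly.

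The value $V_k(z)$ is the cost of the cheapest path ending at $z$, counting both estimated losses and movement. The point $x_k$ is the mean endpoint of the cheapest path after a Gaussian perturbation. Because the probes are eigenvectors of $A_k$, measurements from different rounds produce no cross terms in $\hat g_k^{\mathrm T}A_k\hat g_k$.

## 3 Main results

**Theorem 1** *Under Assumptions 1–4, Algorithm 1 satisfies, for all $i\in\mathcal V$ and $T\ge0$, with $K=\lfloor T/b\rfloor$,*

$$
\mathbb E\,\mathcal R_i^d(T)\le2500\,\kappa^3Gb\sqrt m\,\ln\frac1{\varepsilon_K}\,\Big(R+\Theta_T+R\sum_{k=0}^K\varepsilon_k\Big). \tag{4}
$$

*In particular, the choice $\varepsilon_k=(k+2)^{-2}$ gives*

$$
\mathbb E\,\mathcal R_i^d(T)\le10^4\kappa^3G\sqrt m\,\big(2\lceil m/Q\rceil+nB\big)(R+\Theta_T)\ln(T+2). \tag{5}
$$

The regret is therefore logarithmic when $\Theta_T$ is bounded, and sublinear when $\Theta_T=o(T/\ln T)$. For $\Theta_T$ of order $\sqrt T$, the bound of [1] exceeds $T$, while (5) is $O(\sqrt T\ln T)$.

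If $T$ and a bound $\Theta\ge\Theta_T$ are known, take $1/\varepsilon_k=4+R(T+1)/(R+\Theta)$ for all $k$. Then (4) gives

$$
\mathbb E\,\mathcal R_i^d(T)\le5000\,\kappa^3Gb\sqrt m\,(R+\Theta)\ln\Big(4+\frac{R(T+1)}{R+\Theta}\Big), \tag{6}
$$

which is sublinear whenever $\Theta=o(T)$.

Relaying can be replaced by weighted averaging, which is the form of communication used in [1].

**Corollary 1** *Suppose that Assumptions 2–4 and (1) hold, that $\|\nabla\psi_i^t\|\le G/n$ on $\Omega$ for all $i,t$, and that $T,D,\rho$ are known. There is a variant of Algorithm 1 whose only communication is one weighted average of vectors in $\mathbb R^m$ per round. It satisfies (5) with $nB$ replaced by*

$$
\Big\lceil\ln\big(2nDm^2(T+2)^4\big)\big/\ln(1/\rho)\Big\rceil .
$$

The next theorem covers every two-point algorithm in the model of Sect. 2. Shared randomness, unlimited messages and queries outside $\Omega$ are all allowed.

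**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Let $m\ge7$, $n,B\ge1$ and $G=L=\beta=1$. There exist a set $\Omega\subset\mathbb R^m$ with $R\in[1/4,1/2]$, a graph sequence admitting doubly stochastic weights, and a number $T_0\le C(mnB)^{13}$ such that the following holds. For every $\Theta\ge1$, every $T\ge T_0\Theta$ and every two-point algorithm, there is a cost sequence for which Assumptions 1–4 hold, $\Theta_T\le\Theta$, and*

$$
\mathbb E\,\mathcal R_n^d(T)\ge c\Big(\frac{m^{3/2}}{\ln m}+\sqrt m\,(n-1)B\Big)\Theta. \tag{7}
$$

*Each $\psi^t$ in this sequence is quadratic with identity Hessian.*

For $Q=1$ and $n\ge2$, the bounds (6) and (7) differ by a factor $O(\ln m\cdot\ln(4+T/\Theta))$. At $T=\lceil T_0\Theta\rceil$ this factor is $O(\ln m\cdot\ln(mnB))$, so the logarithm of the horizon hides no power of $m$, $n$ or $B$.

Theorem 2 is proved in Sect. 4. The proof of Theorem 1 rests on three lemmas. The first shows that $A_V$ is small along any vector whose linear loss is nearly minimized at $x_V$.

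**Lemma 2** *Let $V$ be continuous on $\Omega$, let $s\ge1$, and put $\varepsilon=e^{-s^2/2}$.*

*(a) If $\|p\|\le G$ and $z^*$ minimizes $\langle p,\cdot\rangle$ over $\Omega$, then*
$$p^{\mathrm T}A_Vp\le sG\langle p,x_V-z^*\rangle+G^2R\varepsilon.$$

*(b) We have $A_V\preceq RI$. The remainder $\Delta(w)=F_V(w)-F_V(0)-\langle x_V,w\rangle$ satisfies $\Delta(w)\le R\|w\|$ for all $w$, and*
$$\Delta(w)\le4w^{\mathrm T}A_Vw+R\varepsilon\qquad\text{if }\|w\|\le1/s.$$

*Proof* See the Appendix. □

Let $\mathbb E_k$ denote expectation conditional on the random choices made for epochs before $k$. For $t\in I_k$, put

$$
g_t=\nabla\psi^t(x_k),\qquad \ell_t=\langle g_t,x_k-z^*(t)\rangle\ge0 .
$$

These quantities are determined by those earlier choices. Also put $\tilde g_k=\sum_j\langle g_{t_j},v_j\rangle v_j$.

**Lemma 3** *We have $\|\hat g_k-\tilde g_k\|\le G\varepsilon_k/2$ and $\|\tilde g_k\|\le G\sqrt m$. Moreover,*

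$$
\mathbb E_k\tilde g_k=\frac1b\sum_{t\in I_k}g_t,\qquad
\mathbb E_k\tilde g_k^{\mathrm T}A_k\tilde g_k=\frac1b\sum_{t\in I_k}g_t^{\mathrm T}A_kg_t,\qquad
\mathbb E_ke^{\|\tilde g_k\|^2/G^2}\le32 .
$$

*Proof* See the Appendix. □

Define

$$
z_k^*=z^*(kb),\qquad
\theta_k=\sum_{t\in I_k}\|z^*(t+1)-z^*(t)\|,\qquad
P_k=F_{V_k}(0)+V_k(z_k^*).
$$

**Lemma 4** *We have $P_k\ge0$ and $P_0=P_1\le R\sqrt m$. If (3) is applied with any vector $\hat g_k$ satisfying $\|\hat g_k-\tilde g_k\|\le G\varepsilon_k$, then*

$$
\frac{\eta_k}{2b}\sum_{t\in I_k}\ell_t\le P_k-\mathbb E_kP_{k+2}+\Lambda_k(\theta_k+\theta_{k+1})+\theta_k+3R\varepsilon_k. \tag{8}
$$

*Proof* See the Appendix. □

*Proof of Theorem 1* Set $\psi^t=\psi^T$ for $t>T$. This changes no decision up to time $T$, and it gives $\sum_k\theta_k=\Theta_T$. Take expectations in (8) and sum over $k=0,\dots,K$. Since $\eta_k$ is nonincreasing and $\Lambda_k\ge2$ is nondecreasing,

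$$
\frac{\eta_K}{2b}\sum_{t=0}^T\mathbb E\ell_t
\le2R\sqrt m+(2\Lambda_K+1)\Theta_T+3R\sum_{k=0}^K\varepsilon_k
\le3\Lambda_K\Big(R+\Theta_T+R\sum_{k=0}^K\varepsilon_k\Big).
$$

From $(\sqrt m+s)\min\{\sqrt m,s\}\le2s\sqrt m$ we obtain

$$
\Lambda_K/\eta_K\le400\kappa^2G\sqrt m\ln(1/\varepsilon_K).
$$

By Lemma 1 and $\|\bar x_k-x_k\|\le\alpha_kR$,

$$
\mathcal R_i^d(T)\le\kappa\sum_{t=0}^T\ell_t+GRb\sum_{k=0}^K\alpha_k .
$$

The last three displays prove (4). For $\varepsilon_k=(k+2)^{-2}$ we have $\sum_k\varepsilon_k<0.65$ and $\ln(1/\varepsilon_K)\le2\ln(T+2)$. This proves (5), even with $8250$ in place of $10^4$. □

*Proof of Corollary 1* Change $b$ as in the statement. During $I_{k+1}$, the agents average their vectors $(y_{ij})_j$ for $b$ rounds and multiply the result by $n$. Since $|y_{ij}|\le G/n$, inequality (1) shows that each agent obtains each sum $\sum_ly_{lj}$ with error at most $e_0=nGD\rho^b$.

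The agents round these numbers to a common grid of spacing $\upsilon=G\varepsilon_T/\sqrt m$. The grid is shifted by a fresh shared uniform variable in each epoch, a device borrowed from [22].

Consider a reference run that rounds the exact sums. Rounding changes $\hat g_k$ by at most $G\varepsilon_k/2$, so Lemma 4 and the proof of Theorem 1 apply to this run. Each exact sum lies within $e_0$ of a rounding threshold with probability at most $2e_0/\upsilon$. The probability that this ever happens up to time $T$ is at most

$$
2m(T+1)e_0/\upsilon\le2nDm^{3/2}(T+2)^3\rho^b\le1/(T+2).
$$

Outside this event, induction shows that every agent reproduces the reference run exactly. Regret never exceeds $GR(T+1)$, so the event adds at most $GR$ to its expectation. The slack in (5) absorbs this term. □

## 4 A worst-case example

In place of a simulation, we give the example that proves Theorem 2. The minimizer is associated with a hidden vertex of a cube, and each cost penalizes one coordinate of that vertex. The quadratic term would reveal all the coordinates to exact queries, so we cover it with random normal vectors of $\Omega$. These can be redrawn in every round while the minimizer barely moves.

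**The constraint set.** Let $d=\lfloor(m-1)/3\rfloor\ge2$. For an integer $N\ge1$ chosen below, put

$$
\gamma=\frac1{26N},\qquad \sigma=\frac{\gamma}{340\,d\,(16N)^4},\qquad a=\frac{\sigma}{16\sqrt d}.
$$

Let $\mathbf n(\tau)=(1,\tau,\gamma\tau^3)$, and define

$$
\mathcal K=\big\{z\in\mathbb R^3:\ |z_1|,|z_2|\le9\gamma a,\ \ |z_3|\le a,\ \ \langle\mathbf n(\tau),z\rangle\ge-3\gamma a\tau^2\ \text{ for all }\tau\in[-1,1]\big\}.
$$

Take $\Omega=\mathcal K^d\times[0,1/4]\times\{0\}^{m-3d-1}$. Points of $\mathcal K^d$ have norm at most $2a\sqrt d$, so $1/4\le R\le1/2$.

For $|x|\le a$, the function $f(\tau)=\gamma(3a\tau^2+x\tau^3)$ is convex on $[-1,1]$. For $|\tau|\le1$, put

$$
w(x,\tau)=\big(\tau f'(\tau)-f(\tau),\,-f'(\tau),\,x\big).
$$

Its first two entries are at most $9\gamma a$ in absolute value. For $|\tau'|\le1$,

$$
\langle\mathbf n(\tau'),w(x,\tau)\rangle+3\gamma a\tau'^2=f(\tau')-f(\tau)-f'(\tau)(\tau'-\tau)\ge0,
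$$

with equality at $\tau'=\tau$. Hence $w(x,\tau)$ belongs to $\mathcal K$ and minimizes $\langle\mathbf n(\tau),\cdot\rangle$ over $\mathcal K$.

**The graph.** In rounds $t\equiv B-1\pmod B$, the graph is the directed cycle $1\to2\to\dots\to n\to1$. In the other rounds it has no edges. Averaging the identity with the cyclic shift gives doubly stochastic weights.

**The costs.** Divide time into phases of $N$ rounds, and draw a fresh uniform $\omega\in\{\pm1\}^d$ for each phase. In each round, independently draw $\lambda_t\sim U[1,2]$ and, for $j\le d$, $\tau_{tj}\sim U[-1,1]$ and $\zeta_{tj}\sim U[0,1]$. Select an index $j_t\le d$ by one of two rules.

- **Rule A.** The indices are independent and uniform, and $N=\lceil c_0d^2/\ln d\rceil$. The absolute constant $c_0$ is given by Lemma 6.
- **Rule B** (for $n\ge2$). A phase consists of $d$ stages of $(n-1)B$ rounds, and $j_t=j$ throughout stage $j$. Thus $N=d(n-1)B$.

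Let $e_j$ be the third unit vector of block $j$, and let $\mathbf n_j(\tau)$ be $\mathbf n(\tau)$ placed in block $j$. Let $z^*(t)$ have blocks $w(a\omega_j,\tau_{tj})$ and all remaining coordinates zero. Define

$$
p_t=\tfrac18\big(-\lambda_t\omega_{j_t}e_{j_t}+\chi_t\big),\qquad
\chi_t=\frac1{\sqrt d}\sum_{j=1}^d\zeta_{tj}\mathbf n_j(\tau_{tj}),
$$

$$
\psi_1^t(z)=\langle p_t,z\rangle+\tfrac12\|z-z^*(t)\|^2+c_t,\qquad \psi_i^t=0\quad(i>1).
$$

Since $\|p_t\|\le1/2$ and $R\le1/2$, Assumptions 3 and 4 hold with $G=L=\beta=1$. The point $z^*(t)$ minimizes $\langle-\omega_{j_t}e_{j_t},\cdot\rangle$, $\langle\chi_t,\cdot\rangle$ and the quadratic term over $\Omega$. It is therefore the minimizer of $\psi^t$, and for $z\in\Omega$,

$$
\psi^t(z)-\psi^t(z^*(t))\ge\tfrac18\big(a-\omega_{j_t}\langle e_{j_t},z\rangle\big). \tag{9}
$$

**The observations.** The offsets $c_t\sim U[0,H_t]$ are independent, and they make only differences of values informative. To see this, let $q_t,q_t'$ be the queries of agent 1. Consider a modified run in which it receives $c_t$ and $c_t+\psi_1^t(q_t')-\psi_1^t(q_t)$.

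In the modified run, the law of $q_t$ depends on $H_0,\dots,H_{t-1}$ but not on $H_t$. We can therefore choose the $H_t$ successively so that

$$
\sum_{t\le T}\mathbb E\min\{1,|\psi_1^t(q_t)-c_t|/H_t\}
$$

is arbitrarily small. This sum bounds the TV distance between the two runs, including the costs without their offsets. Regret is bounded and does not involve the offsets. It thus suffices to treat the modified run, where the $c_t$ can be regarded as part of the seed.

The observed difference equals $\langle p_t-z^*(t),q_t'-q_t\rangle$ plus a known number. Only the first $3d$ coordinates matter. We may therefore assume that agent 1 chooses a unit vector $u_t\in\mathbb R^{3d}$ and observes

$$
y_t=-\lambda_t\omega_{j_t}\langle e_{j_t},u_t\rangle+\langle\chi_t,u_t\rangle-8\langle z^*(t),u_t\rangle. \tag{10}
$$

Fix a phase, and condition on the seed and on all earlier phases. Define the *ideal experiment* by replacing the last term of (10) with $\sigma\nu_t$, where the $\nu_t\sim U[-1,1]$ are independent.

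**Lemma 5** *Under either rule, the joint laws of $\omega$ and the observations of the phase in the actual and ideal experiments are within TV distance $1/8$.*

*Proof* See the Appendix. □

For a round $t$ of the phase, put

$$
X_t=\frac1a\sum_{j=1}^d\mathbb P(j_t=j)\,\omega_j\langle e_j,z_n(t)\rangle\in[-1,1].
$$

**Lemma 6** *There is an absolute constant $c_0\in(0,1/2]$ such that, under either rule, $\mathbb EX_t\le1/4$ in the ideal experiment for every round of the phase.*

*Proof* See the Appendix. □

*Proof of Theorem 2* Use the rule with the larger $N$, or Rule A if $n=1$. Put $T_0=N/(3a\sqrt d)$. Then $T_0=O(dN^6)=O((mnB)^{13})$. Run $J=\lfloor\Theta/(3a\sqrt d)\rfloor$ phases, and then repeat the last cost. Since $JN\le T_0\Theta\le T$, all phases fit within the horizon.

In one round, the first two coordinates of the blocks of $z^*(t)$ move a total Euclidean distance of at most $18\sqrt2\,\gamma a\sqrt d\le a\sqrt d/N$. The third coordinates move by at most $2a\sqrt d$, once per phase. Thus $\Theta_T\le3Ja\sqrt d\le\Theta$.

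By Lemmas 5 and 6, $\mathbb EX_t\le1/2$ in the actual experiment. The index $j_t$ is independent of $(\omega,z_n(t))$. Hence (9) gives expected regret at least $a/16$ in every round of every phase. Since $J\ge\Theta/(6a\sqrt d)$, the total is at least $N\Theta/(96\sqrt d)$.

Undoing the modification of the observations loses an arbitrarily small amount. Some realization of the costs therefore has expected regret at least $N\Theta/(100\sqrt d)$. Finally,

$$
N\ge\tfrac12\big(c_0d^2/\ln d+d(n-1)B\big),\qquad m/5\le d\le m,
$$

which gives (7). □

## 5 Conclusions

For smooth costs with a strongly pseudomonotone global gradient, exact function values suffice for expected dynamic regret $O((1+\Theta_T)\ln T)$ on any compact convex set. With two values per round, fixed gradient bound and condition number, and a polynomially long horizon, the worst-case coefficient of the path length is $\sqrt m\,(m+nB)$ up to logarithmic factors. We have not determined the optimal dependence on $\kappa$, the optimal rate for $Q\ge2$, or whether the logarithm of the horizon is necessary. An implementation with small cost per round also remains open.

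## Appendix

### Proof of Lemma 1

Write $z^*=z^*(t)$. First-order optimality gives $\langle p,x-z^*\rangle\ge0$, so Assumption 3 gives $\ell\ge\beta\|x-z^*\|^2$. Since $\ell\le G\|x-z^*\|$, every point of $\Omega$ is within $G/\beta$ of $z^*$. Hence $\beta R\le2G$. By Assumption 4,

$$
\psi^t(x)-\psi^t(z^*)\le\ell+\tfrac L2\|x-z^*\|^2,\qquad
\langle p,x-z^*\rangle\le\ell+L\|x-z^*\|^2,
$$

and $\|g-p\|^2\le L^2\|x-z^*\|^2$. Substituting $\|x-z^*\|^2\le\ell/\beta$ and $R\le2G/\beta$ proves the claims. □

### Proof of Lemma 2

(a) Assume $p\ne0$, and let $\xi_0=\langle p,\xi\rangle/\|p\|$. By (2) and $\mathbb E\xi=0$,

$$
p^{\mathrm T}A_Vp=\mathbb E\big[\langle p,Z(\xi)-z^*\rangle\langle p,\xi\rangle\big].
$$

The first factor lies in $[0,GR]$ and has mean $\langle p,x_V-z^*\rangle$. The second is at most $Gs+G(\xi_0-s)_+$. Since $\mathbb E(\xi_0-s)_+\le\phi(s)\le\varepsilon$, the claim follows.

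(b) All gradients of $F_V$ lie in $\Omega$, so $\Delta(w)\le R\|w\|$. Fix a unit vector $v$, and put

$$
f(r)=\mathbb E\,V^*\big(rv+\xi-\langle\xi,v\rangle v\big).
$$

This function is convex, and its slopes lie in an interval of length at most $R$. Its second derivative is therefore a nonnegative measure $\mu$ of mass at most $R$. Since $F_V(av)=(f*\phi)(a)$,

$$
\frac{d^2}{da^2}F_V(av)=\int\phi(r-a)\,\mu(dr).
$$

At $a=0$ this gives $v^{\mathrm T}A_Vv\le R$.

Now let $0\le a\le1/s$. If $r\le2s$, then $\phi(r-a)\le e^{ra}\phi(r)\le e^2\phi(r)$. If $r>2s$, then $\phi(r-a)\le\phi(s)\le\varepsilon$. The second derivative is thus at most $e^2v^{\mathrm T}A_Vv+R\varepsilon$. Integrating twice, and using $e^2/2<4$ and $a\le1$, completes the proof. □

### Proof of Lemma 3

The segment from $\bar x_k$ to $\bar x_k+\alpha_kr_cv_j$ lies in $(1-\alpha_k)x_k+\alpha_k\Omega$. It is therefore contained in $\Omega$ and stays within $\alpha_kR$ of $x_k$. Consequently,

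$$
\Big|\sum_ly_{lj}-\langle g_{t_j},v_j\rangle\Big|\le L\alpha_kR\le2\kappa G\alpha_k,
$$

which gives $\|\hat g_k-\tilde g_k\|\le G\varepsilon_k/2$. Each coordinate of $\tilde g_k$ in the basis $(v_j)$ has absolute value at most $G$, so $\|\tilde g_k\|\le G\sqrt m$.

Each $t_j$ is uniform on $I_k$, which gives the formula for the mean. The matrix $A_k$ is diagonal in the basis $(v_j)$, so

$$
\tilde g_k^{\mathrm T}A_k\tilde g_k=\sum_j(v_j^{\mathrm T}A_kv_j)\langle g_{t_j},v_j\rangle^2 .
$$

Taking expectations gives the second identity.

For the last bound, let $\beta_{lt}=G^{-2}\sum_{j\in\text{group }l}\langle g_t,v_j\rangle^2$, so that $\sum_l\beta_{lt}\le1$. Assign the groups one at a time. Given the earlier assignments, any round is chosen with probability at most $1/(b-h)\le2/b$. Since $e^x\le1+(e-1)x$ on $[0,1]$, successive conditioning gives

$$
\mathbb E_ke^{\|\tilde g_k\|^2/G^2}\le\prod_{l=1}^h\Big(1+\frac{2(e-1)}b\sum_{t\in I_k}\beta_{lt}\Big)\le e^{2(e-1)}<32.\qquad\square
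$$

### Proof of Lemma 4

The inequality $V_k^*(\xi)\ge\langle\xi,z_k^*\rangle-V_k(z_k^*)$ gives $P_k\ge0$. Also,

$$
P_0=P_1=\mathbb E\max_{z\in\Omega}\langle\xi,z-z_c\rangle\le R\sqrt m.
$$

Below we drop the index $k$ from $\eta,\Lambda,s,\varepsilon,A,\hat g,\tilde g$, and write $\bar\ell=b^{-1}\sum_{t\in I_k}\ell_t$. Note that $\eta G\le1/100$.

*Step 1: change of the potential.* For $y,z\in\Omega$,

$$
\langle\theta,z\rangle-\Lambda\|z-y\|\le\langle\theta,y\rangle+R(\|\theta\|-\Lambda)_+ .
$$

Thus (3) implies

$$
V_{k+2}^*(\theta)\le V_k^*(\theta-\eta\hat g)+R(\|\theta\|-\Lambda)_+ .
$$

The Gaussian concentration inequality $\mathbb P(\|\xi\|\ge\sqrt m+r)\le e^{-r^2/2}$ gives $\mathbb E(\|\xi\|-\Lambda)_+\le\varepsilon$. Choosing $y=z_k^*$ in (3) gives

$$
V_{k+2}(z_{k+2}^*)\le V_k(z_k^*)+\eta\langle\hat g,z_k^*\rangle+\Lambda(\theta_k+\theta_{k+1}).
$$

With $\Delta$ defined for $V=V_k$, it follows that

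$$
P_{k+2}-P_k\le-\eta\langle\hat g,x_k-z_k^*\rangle+\Delta(-\eta\hat g)+\Lambda(\theta_k+\theta_{k+1})+R\varepsilon. \tag{11}
$$

*Step 2: the linear term.* For $t\in I_k$ we have $\|z^*(t)-z_k^*\|\le\theta_k$. By Lemma 3,

$$
\mathbb E_k\langle\hat g,x_k-z_k^*\rangle\ge\bar\ell-G\theta_k-GR\varepsilon. \tag{12}
$$

*Step 3: the variance.* The point $z^*(t)$ minimizes $\langle p,\cdot\rangle$ over $\Omega$ for $p=\nabla\psi^t(z^*(t))$. Lemmas 1 and 2 therefore give

$$
g_t^{\mathrm T}Ag_t\le2p^{\mathrm T}Ap+2R\|g_t-p\|^2\le6\kappa^2sG\ell_t+2G^2R\varepsilon .
$$

Using Lemma 3 and $A\preceq RI$,

$$
\mathbb E_k\hat g^{\mathrm T}A\hat g\le2\,\mathbb E_k\tilde g^{\mathrm T}A\tilde g+2RG^2\varepsilon^2\le12\kappa^2sG\bar\ell+6G^2R\varepsilon. \tag{13}
$$

*Step 4: the remainder.* Put $Y=\|\tilde g\|/G\le\sqrt m$. If $Y\le s$, then $\|\hat g\|\le2G\min\{\sqrt m,s\}$, so $\eta\|\hat g\|\le1/s$. The quadratic bound of Lemma 2(b) then applies.

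If $Y>s$, then $\|\hat g\|\le2GY$ and $\Delta(-\eta\hat g)\le2\eta GRY$. On this event, $Y\le e^{Y^2/2}\le\varepsilon e^{Y^2}$. Lemma 3 and (13) now yield

$$
\mathbb E_k\Delta(-\eta\hat g)\le4\eta^2\,\mathbb E_k\hat g^{\mathrm T}A\hat g+R\varepsilon+64\eta GR\varepsilon\le\tfrac12\eta\bar\ell+1.7R\varepsilon. \tag{14}
$$

Substituting (12) and (14) into (11) proves (8). □

### Proof of Lemma 5

Fix $\omega$ and the earlier observations, and hence $u_t$. Some block $j$ of $u_t$ has norm at least $d^{-1/2}$. The polynomial $\varphi(\tau)=\langle\mathbf n_j(\tau),u_t\rangle$ has degree at most three, and one of its coefficients has absolute value at least $\gamma/\sqrt{3d}$.

For $\delta>0$, let $\pi_0=\mathbb P(|\varphi(\tau_{tj})|\le\delta)$. If $\pi_0>0$, the set $\{\tau\in[-1,1]:|\varphi(\tau)|\le\delta\}$ has length $2\pi_0$. It therefore contains four points at mutual distance at least $\pi_0/2$. Lagrange interpolation at these points bounds every coefficient of $\varphi$ by

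$$
\frac{4\cdot3\,\delta}{(\pi_0/2)^3}=\frac{96\,\delta}{\pi_0^3}.
$$

Hence $\pi_0^3\le170\sqrt d\,\delta/\gamma$. The choice $\delta=\gamma/(170\sqrt d\,(16N)^3)$ gives $\pi_0\le1/(16N)$.

Now condition on all variables of round $t$ except $\zeta_{tj}$, including $\nu_t$. The point $z^*(t)$ does not depend on $\zeta_{tj}$. In both experiments, the observation is then uniform on an interval of length $|\varphi(\tau_{tj})|/\sqrt d$. Since $8\|z^*(t)\|\le16a\sqrt d=\sigma$, the two intervals differ by a shift of at most $2\sigma$.

The TV distance between the two conditional laws of the observation, given $\omega$ and the earlier observations, is therefore at most

$$
\pi_0+\frac{2\sigma\sqrt d}{\delta}\le\frac1{8N}.
$$

Coupling the $N$ rounds successively proves the lemma. □

### Proof of Lemma 6

In the ideal experiment, the vectors $\chi_t$ are independent of $\omega$ and of all $\lambda_t,j_t,\nu_t$. We may reveal them to the agents and condition on them. The observation then reduces to

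$$
\bar y_t=-\lambda_t\omega_{j_t}\langle e_{j_t},u_t\rangle+\sigma\nu_t .
$$

*Rule B.* A message needs $n-1$ communication rounds to travel from agent 1 to agent $n$. A stage contains exactly $n-1$ such rounds, and the last one ends the stage. The decisions of agent $n$ during stage $j$ thus depend only on observations made before that stage. Those observations are independent of $\omega_j$, so $\mathbb EX_t=0$.

*Rule A.* Number the rounds of the phase $1,\dots,N$. Only the first $N-1$ observations affect its decisions. Let $f_{tj}$ be the density of $\bar y_t$ given $\omega$, the past and $j_t=j$.

Put $\varrho=|\langle e_j,u_t\rangle|\le1$. The density $f_{tj}$ is at most $1/\max\{\varrho,2\sigma\}$ and vanishes outside $|y|\le2\varrho+\sigma$. Hence $f_{tj}(y)\le3/(|y|+\sigma)$ for $|y|\le3$, and it vanishes elsewhere. It follows that

$$
\int\max_jf_{tj}(y)\,dy\le S:=6\ln(1+3/\sigma). \tag{15}
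$$

For any $c_0\le1/2$ we have $N\le d^2$. Thus $S\le C_1\ln d$ for an absolute constant $C_1$ that does not depend on $c_0$. Choose $c_0=\min\{1/2,1/(1024C_1)\}$, so that $(N-1)S\le d^2/1024$.

Let $\mathbb P$ be the law of $(\omega,\bar y_1,\dots,\bar y_{N-1})$. Let $\mathbb P_j$ be the corresponding law when the indices are uniform on $\{1,\dots,d\}\setminus\{j\}$. Under $\mathbb P_j$, the observations are independent of $\omega_j$. Therefore

$$
\mathbb EX_t\le\frac2d\sum_{j=1}^d\mathrm{TV}(\mathbb P,\mathbb P_j). \tag{16}
$$

Define

$$
\pi_{tj}=\frac{f_{tj}(\bar y_t)}{\sum_lf_{tl}(\bar y_t)},\qquad
Y_{tj}=\frac{1-d\pi_{tj}}{d-1}.
$$

The likelihood ratio of $\mathbb P_j$ to $\mathbb P$ after $r$ observations is the $\mathbb P$-martingale $M_r=\prod_{t\le r}(1+Y_{tj})$. Let $\varsigma$ be the first time at which $M_r\ge2$, or $N-1$ if there is no such time. Then $(1-M_{N-1})_+\le|1-M_\varsigma|$. Orthogonality of martingale increments gives

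$$
\mathrm{TV}(\mathbb P,\mathbb P_j)^2\le\mathbb E(M_\varsigma-1)^2\le4\sum_{t<N}\mathbb EY_{tj}^2. \tag{17}
$$

Since $\sum_j\pi_{tj}=1$ and $d\ge2$,

$$
\sum_jY_{tj}^2=\frac{d^2\sum_j\pi_{tj}^2-d}{(d-1)^2}\le4\max_j\pi_{tj}.
$$

The conditional density of $\bar y_t$ under $\mathbb P$ is $d^{-1}\sum_lf_{tl}$, so (15) gives $\mathbb E\max_j\pi_{tj}\le S/d$. By (17) and the Cauchy–Schwarz inequality,

$$
\frac1d\sum_{j=1}^d\mathrm{TV}(\mathbb P,\mathbb P_j)\le\frac{4\sqrt{(N-1)S}}d\le\frac18 .
$$

Together with (16), this proves the lemma. □
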